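# When Is an Integrated Likelihood Unbiased for Every Nuisance Function? Holonomy and Gaussian Process Weights in Semiparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a regression model, with Gaussian errors of known covariance, whose mean is affine in an unknown function and depends, possibly nonlinearly, on a parameter of interest. Suppose that the function is removed by averaging over a probability distribution, the weight. Under differentiability and moment conditions, we determine all weights for which the resulting score has mean zero at every fixed function. They are the weights transported along least favorable directions. One with full support exists if and only if the holonomy group of this transport has relatively compact orbits, and it can then be taken to be Gaussian. In the continuously observed periodic shape-invariant model with unknown shift and scale, a nontrivial unbiased weight exists if and only if both designs are uniform.

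We then study continuous observation on a $d$-dimensional torus, using Matérn weights with estimated amplitude. When the parameter is identified and has nonsingular information, a transported weight gives efficient inference with no smoothness of the function if the parameter is a multiplier, and with one derivative if it is a shift. For the usual parameter-free weight, the additional requirement of $d/2$ derivatives is sufficient and cannot in general be lowered.

*Keywords:* Gaussian process, Holonomy, Integrated likelihood, Semiparametric efficiency, Shape-invariant model.

## 1. Introduction

Consider inference for a parameter $\beta$ when the mean of the data also involves a fixed, unknown function $\gamma$. He and Severini (2016) proposed integrating $\gamma$ out against a Gaussian process and using the result as a likelihood. The process is only a device, so the method has to work for the function that actually generated the data. In two of their three examples, the parameters of interest end up in the covariance matrix. Their theory concerns convergence of covariance parameters to a best-fitting value and does not say whether that value is the true one.

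The basic requirement is that the integrated score have mean zero at the true $\beta$, whatever $\gamma$ may be. This paper determines when that is possible and what it achieves. The regularity conditions are stated in Sections 2 and 4.

- The score is unbiased exactly when the weight is *parallel*, that is, carried along the least favorable directions as $\beta$ changes (Theorem 2.1). This is a finite-sample result and is not restricted to Gaussian weights.
- Transport around a closed curve need not return a function to itself. The group of such transports is the only obstruction to a parallel weight. No parallel weight has larger support than the best Gaussian one (Theorem 2.2).
- There are explicit parallel weights for partially linear, convolution, varying-coefficient and single-index models. In the continuously observed periodic shape-invariant model with a nonuniform design, the only one is the point mass at zero (Theorem 3.1).
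- For continuous observation and Matérn weights, parallelism removes a smoothness requirement of exactly $d/2$ derivatives (Theorems 4.1 and 4.2).

The choice of weight has a long history. Cox and Reid (1987) discuss orthogonal parameters, which need not exist when $\beta$ is a vector; for the underlying geometry, see Barndorff-Nielsen and Jupp (1988). Lancaster (2002) builds weights from orthogonal parameters. Severini (2007) and Arellano and Bonhomme (2009) obtain approximately unbiased scores, generally using data-dependent weights. Exact results based on symmetry appear in Battey and Reid (2024) and Zhang (2026). Lindsay (1982) and Amari and Kumon (1988) study unbiased estimating functions, and we use Lindsay's conditioning argument. Our question is when such a function is the score of an integrated likelihood. The answer does not require an orthogonal parameter to exist.

The closest asymptotic results concern fixed priors in white noise. Castillo (2012) showed that Gaussian priors can bias the alignment of two curves. Magra, van der Vaart and van Zanten (2023) treat an unknown operator parameter. Their corollaries require contraction faster than $n^{-1/4}$ or special structure of the operator, together with an approximation condition on the least favorable direction. For parallel weights, Theorem 4.1 needs no rate condition. Vimond (2010) proved efficiency of a truncated Fourier profile likelihood in the shape-invariant model on a common equispaced design, assuming $\sum|k||\gamma_k|<\infty$.

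Section 2 gives the exact theory, and Section 3 applies it to particular models. Large-sample results are stated in Section 4 and illustrated in Section 5. The theorems are proved in the Appendix.

## 2. Integrated Likelihoods with Unbiased Scores

### 2.1. The model and the weight

Let $\mathcal H$ be a separable real Hilbert space and suppose that
$$Y=\theta+\epsilon,\qquad \theta=\mu_\beta+A_\beta\gamma. \tag{1}$$
Here $A_\beta$ is linear, $\beta$ lies in a connected open set $\mathcal B\subset\mathbb R^p$, and $\langle h,\epsilon\rangle\sim N(0,|h|^2)$ for $h\in\mathcal H$. For each $\beta$, the possible means are assumed to form a closed affine subspace $\mathcal M_\beta$. Let $\mathcal V_\beta$ be its space of directions and $\Pi_\beta$ the projection onto $\mathcal V_\beta$.

A finite design with error covariance $\Omega$ corresponds to $\mathcal H=\mathbb R^N$ with inner product $y^T\Omega^{-1}y'$. This case is of interest when $\mathcal M_\beta\ne\mathbb R^N$, as when groups share design points or $\gamma$ lies in a spline space. Taking $\mathcal H$ to be an $L^2$ space gives continuous observation, the usual idealization of a dense design.

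Write $P_\theta$ for the law of $Y$. Its density with respect to $P_0$ is $L(\theta)=\exp\{\langle\theta,Y\rangle-|\theta|^2/2\}$. A *weight* is a family of probability measures $\pi_\beta$ on $\mathcal M_\beta$. It defines the integrated likelihood
$$\bar L(\beta)=\int L(\theta)\,\pi_\beta(d\theta),$$
which is the density of a mixture law $M_\beta$.

Along a smooth curve $\beta(t)$, $0\le t\le1$, we use the subscript $t$, and a dot denotes $d/dt$. A weight is *regular* if each $\pi_\beta$ has a finite first moment and, along every smooth curve:

- $\bar L_t$ is differentiable in $L^1(P_0)$;
- the score $U_t=\dot{\bar L}_t/\bar L_t$ is integrable under $P_\theta$ for every $\theta\in\mathcal M_t$.

Lemma A.1 gives a simple sufficient condition. A regular weight is *unbiased* if all the expectations $E_\theta U_t$, $\theta\in\mathcal M_t$, vanish.

### 2.2. Parallel transport

A continuously differentiable path $\theta_t\in\mathcal M_t$ is *horizontal* if $\dot\theta_t\perp\mathcal V_t$. In terms of $\gamma$, this is motion in the least favorable direction:
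$$\dot\gamma=-(A^*A)^{-1}A^*(\dot\mu+\dot A\gamma). \tag{2}$$

**Condition A.** Along every smooth curve, and for each $t$, the values at $t$ of horizontal paths are dense in $\mathcal M_t$.

Call the model *norm-smooth* if $\mu_\beta$ and $A_\beta$ are continuously differentiable in norm and $A_\beta$ is bounded below. Then (2) is a linear differential equation with bounded coefficients, so Condition A holds. The condition also covers shifts, for which $\dot A$ is unbounded.

Horizontal paths form an affine space, and the distance between two of them is constant. They therefore define a surjective affine isometry $\mathcal T_t:\mathcal M_0\to\mathcal M_t$, the *transport*. This construction goes back to Kato (1950).

A weight is *parallel* if $\mathcal T_t$ maps $\pi_0$ to $\pi_t$ along every smooth curve. Fix a base point $\beta_*$. The transports around closed, piecewise smooth curves at $\beta_*$ form the *holonomy group*. Parallel weights correspond one-to-one with the probability measures on $\mathcal M_{\beta_*}$ that this group preserves. The model is *flat* if the group is trivial.

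### 2.3. Characterization and existence

**Theorem 2.1.** *Under Condition A, a regular weight is unbiased if and only if it is parallel.*

Let $\mathcal M^c$ be the set of points of $\mathcal M_{\beta_*}$ whose orbits under the holonomy group are relatively compact.

**Theorem 2.2.** *Under Condition A, $\mathcal M^c$ is empty or is a closed affine subspace. At $\beta_*$, every parallel weight is concentrated on $\mathcal M^c$. If $\mathcal M^c$ is nonempty, some Gaussian parallel weight has support exactly $\mathcal M^c$, and this weight is regular if the model is norm-smooth.*

Thus, in a norm-smooth model, three statements are equivalent: there is an unbiased weight with full support; there is a Gaussian one; all orbits are relatively compact.

Parallel weights also give exact tests, by the conditioning device used by Milliken and Graybill (1970) and Kleibergen (2002).

**Corollary 2.3.** *In a norm-smooth model, take a parallel weight with finite second moment. Let $\hat\gamma$ be the conditional mean of $\gamma$ given $Y$ under this weight at $\beta$. Put*
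$$b_i=(I-\Pi_\beta)(\partial_i\mu+\partial_iA\,\hat\gamma),\qquad V_{ij}=\langle b_i,b_j\rangle .$$
*The score has components $U_i=\langle b_i,Y-\mu_\beta\rangle$. For every $\theta\in\mathcal M_\beta$, the statistic $U^TV^-U$ is, given $V$, exactly chi-squared on $\operatorname{rank}V$ degrees of freedom. This remains true if the weight is measurably selected from a family of such weights by maximizing $\bar L(\beta)$ at the tested value.*

### 2.4. Unknown error covariance and other responses

For finite-dimensional nuisance parameters, the characterization extends beyond (1). Suppose that $Y$ has density
$$f_\beta(y)\exp\{\eta^TT_\beta(y)-c(\beta,\eta)\},\qquad f_\beta>0,$$
where the nuisance parameter $\eta$ ranges over an open subset of $\mathbb R^k$. Take a weight whose integrated likelihood is $L^1$-differentiable along smooth curves, with scores integrable under every $\eta$.

**Theorem 2.4.** *Along every smooth curve, suppose that $T_t(y)$ is continuously differentiable in $t$ and that $\sup_t|\dot T_t|$ is integrable under each $M_t$. Suppose also that*
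$$v_t(x)=E(\dot T_t\mid T_t=x)$$
*has a continuous version with a bounded continuous $x$-derivative. Then the weight is unbiased if and only if, along every smooth curve, the flow $\dot x=v_t(x)$ carries the law of $T_0$ under $M_0$ to the law of $T_t$ under $M_t$.*

For a finite Gaussian design with $A$ of full rank, include the covariance parameters in $\beta$ and take
$$T=H(Y-\mu),\qquad H=(A^T\Omega^{-1}A)^{-1}A^T\Omega^{-1}.$$
Since $HA=I$, we have $\dot T=-H(\dot\mu+\dot AT)+\dot H(Y-\mu-AT)$. The last term has conditional mean zero, so the flow is again (2). What must now be transported is the marginal law of the generalized least-squares estimate of $\gamma$.

## 3. Applying the Criterion to Specific Semiparametric Regression Models

In this section, $\xi$ denotes a random function whose law does not depend on $\beta$.

### 3.1. Partially linear models

Let $\mathcal M_\beta=X\beta+\mathcal V$, where $\mathcal V$ is fixed and incorporates any homogeneous linear constraints on $\gamma$. Horizontal paths have the form $(I-\Pi)X\beta(t)+\text{constant}$. The model is flat, and parallel weights give the nuisance term the law of $\xi-\Pi X\beta$. Adjustments of this kind are used by Yang, Cheng and Dunson (2015) and Walker (2023). Theorem 2.1 shows that they are the only unbiased ones.

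Now let the design be finite and let $\Pi X$ vary with an unknown correlation parameter $\phi$. A suitable rectangle in $(\beta,\phi)$ then has a nonzero translation as its transport. No probability measure is invariant under such a translation. By Theorem 2.4, no regular weight makes the joint score for $(\beta,\phi)$ unbiased.

### 3.2. Convolution models

On the torus $\mathbb T^d$, let $A_\beta\gamma=(\gamma,\kappa_\beta*\gamma)$. Suppose that the Fourier multipliers $\kappa_k(\beta)$ are bounded and each is smooth in $\beta$. Equation (2) becomes
$$\dot\gamma_k=-\frac{\bar\kappa_k\dot\kappa_k}{1+|\kappa_k|^2}\,\gamma_k .$$
Trigonometric polynomials verify Condition A. The transport changes $(1+|\kappa_k|^2)^{1/2}\gamma_k$ only by a phase. Hence
$$\gamma_k=(1+|\kappa_k(\beta)|^2)^{-1/2}\xi_k \tag{3}$$
is parallel for every centered stationary Gaussian $\xi$. The model need not be flat.

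### 3.3. Varying-coefficient models

Let the mean at covariate $x$ be $a(x,\beta)\gamma(z)$, where $z$ is a component of $x$. The response may be a vector with error covariance $\Omega$. Put $N_\beta(z)=E(a^T\Omega^{-1}a\mid z)$ under the design measure. Suppose that $a$ is continuously differentiable in supremum norm and $N_\beta$ is bounded away from zero.

The function $aN_\beta^{-1/2}$ has conditional norm one, so it is conditionally orthogonal to its derivative. The model is therefore flat, and the parallel weights are
$$\gamma(z)=N_\beta(z)^{-1/2}\xi(z). \tag{4}$$

### 3.4. Single-index models

Let the mean be $\gamma\{u(x,\beta)\}$. Suppose that the real index $u$ has a continuous distribution function $F_\beta$ under the design measure. Suppose also that $R_\beta(x)=F_\beta\{u(x,\beta)\}$ has bounded continuous $\beta$-derivatives.

For smooth $f$ and $g$, choose $\Psi$ with $\Psi'=f'g$. Since $R_\beta$ is uniform for every $\beta$,
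$$E\{f'(R)\dot R\,g(R)\}=\frac d{dt}E\,\Psi(R)=0 .$$
Thus $f(R_t)$ is horizontal. The model is flat, and the parallel weights are $\gamma=\xi\circ F_\beta$. In other words, the process should be placed on the quantile scale of the index.

### 3.5. Shape-invariant models

Two groups have smooth positive design intensities $p_0,p_1$ on $\mathbb T^d$ and mean functions $\gamma$ and $b\gamma(\cdot+\delta)$. Thus
$$A_\beta\gamma=\big(p_0^{1/2}\gamma,\ b\,p_1^{1/2}\gamma(\cdot+\delta)\big)\in L^2\times L^2, \tag{5}$$
with $\beta=(b,\delta)$ in an open box in $(0,\infty)\times\mathbb R^d$. Put
$$N=p_0+b^2p_1(\cdot-\delta),\qquad w=b^2p_1(\cdot-\delta)/N .$$
Then $A^*A$ is multiplication by $N$, and (2) becomes
$$\dot\gamma=-w\,(\dot b\,\gamma/b+\dot\delta\cdot\nabla\gamma). \tag{6}$$
Smooth data can be propagated forward and backward along characteristics, so Condition A holds.

**Theorem 3.1.** *Consider model (5).*

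*(a) If $p_0$ and $p_1$ are constant, a regular weight is unbiased if and only if $N^{1/2}\gamma$ is a stationary process whose law does not depend on $\beta$.*

*(b) Otherwise, the only unbiased regular weight is the point mass at $\gamma=0$.*

In case (a), a free amplitude parameter absorbs the factor $N^{1/2}$. The stationary covariance functions used by He and Severini are then exactly the appropriate ones. In case (b), no choice of covariance function or of non-Gaussian weight gives a nontrivial unbiased score.

## 4. Asymptotic Properties of the Estimators

### 4.1. Basic approach

We now observe $Y=\theta_0+n^{-1/2}\epsilon$, where $\theta_0=A_{\beta_0}\xi_0$ and $\xi_0\in L^2(\mathbb T^d)$ is fixed. The weight is the law of $A_\beta\xi$ with $\xi\sim N(0,\tau^2\Gamma)$. Taking $\xi=\gamma$ gives the usual parameter-free weight. Weights such as (3) and (4) are obtained by absorbing the normalization into $A_\beta$.

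Let $\langle k\rangle^2=1+4\pi^2|k|^2$, and let $H^s$ have squared norm $|f|_s^2=\sum\langle k\rangle^{2s}|f_k|^2$. We take $\Gamma$ to be the periodic Matérn covariance, with eigenvalues $\langle k\rangle^{-2r}$. Write
$$\lambda=(n\tau^2)^{-1}=K^{-2r},\qquad \Sigma=\lambda^{-1}A\Gamma A^*,\qquad S=I-(I+\Sigma)^{-1}.$$
The integrated log-likelihood is
$$\ell(\beta,K)=\tfrac n2\langle Y,SY\rangle-\tfrac12\log\det(I+\Sigma).$$
Let $(\hat\beta,\hat K)$ be a global maximizer over $\mathcal B_0\times[1,n]$, where $\mathcal B_0\subset\mathcal B$ is compact and convex, with $\beta_0$ in its interior.

### 4.2. Regularity conditions

Let $q\in\{0,1\}$ be the order of the model: $0$ for a multiplier and $1$ for a shift. At $\beta_0$, write
$$\partial_iA=AJ_i+D_i,\qquad J_i=(A^*A)^{-1}A^*\partial_iA,\qquad D_i=(I-\Pi)\partial_iA .$$

**Condition B.** The exponent $r$ is an integer greater than $2q+d/2$, and the following hold.

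(B1) $|A_\beta f|\asymp|f|$ uniformly on $\mathcal B_0$, and $A_\beta$ and $A_\beta^*$ are strongly continuous.

(B2) For $j\le3$ and $f\in H^{jq}$, the map $\beta\mapsto A_\beta f$ is $j$ times continuously differentiable, with $|\partial^jA_\beta f|\le C|f|_{jq}$.

(B3) $|\langle\Gamma^{-1}f,J_if\rangle|\le C|f|_r^2$ for $f\in H^{2r}$.

Condition (B3) holds whenever $J_i$ is a first-order differential operator with smooth coefficients. To see this, write $|f|_r^2$ as a positive combination of squared derivative norms and apply Leibniz's rule. The only terms with $r+1$ derivatives have the form $\int w\,g\,\partial g=-\frac12\int(\partial w)g^2$, where $g$ is an $r$th derivative of $f$.

**Condition C.** The function $\xi_0$ belongs to $H^q$, and $\theta_0\notin\mathcal V_\beta$ for $\beta\in\mathcal B_0\setminus\{\beta_0\}$. The efficient information matrix $\mathcal I_{ij}=\langle D_i\xi_0,D_j\xi_0\rangle$ is nonsingular.

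### 4.3. Main results

**Theorem 4.1.** *Assume Conditions B and C. Suppose that either*

*(a) Condition A holds and the weight is parallel, or*

*(b) $\xi_0\in H^{d/2}$.*

*Then*
$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{D}N(0,\mathcal I^{-1}),\qquad 2\{\ell(\hat\beta,\hat K)-\max_K\ell(\beta_0,K)\}\xrightarrow{D}\chi^2_p .$$
*For a continuous positive prior density on $\mathcal B_0$, the posterior based on $\ell(\cdot,\hat K)$ is within $o_p(1)$ of $N\{\hat\beta,(n\mathcal I)^{-1}\}$ in total variation.*

The exponent in (b) cannot be lowered.

**Theorem 4.2.** *Assume Condition B. Suppose that, at $\beta_0$, $A^*A$ is a multiplication operator and some $J_i$ is multiplication by a smooth nonconstant function. Then there is a ball $O\subset\mathbb T^d$ with the following property. Let $q<s<d/2$, and let $\xi_0$ be supported in $O$, satisfy Condition C, and have*
$$\sum_{|k|>K}|\xi_{0k}|^2\asymp K^{-2s}. \tag{7}$$
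*Then, with probability tending to one,*
$$|\hat\beta-\beta_0|\asymp n^{-2s/(2s+d)} .$$
*In particular, $\sqrt n|\hat\beta-\beta_0|\to\infty$ in probability.*

A continuous function satisfying (7) is obtained by multiplying $\sum_j2^{-js}\cos(2\pi2^jz_1)$ by a smooth nonnegative bump.

## 5. Examples

### 5.1. Example 1: A group multiplier

Let $A_\beta\gamma=(p_0^{1/2}\gamma,\beta p_1^{1/2}\gamma)$, with $\beta>0$ and smooth positive $p_0,p_1$. This is a two-group, continuously observed version of the league comparison in He and Severini (2016). Here $q=0$ and $J=\beta p_1/(p_0+\beta^2p_1)$. Condition C holds for every $\gamma\ne0$.

Suppose that $p_1/p_0$ is not constant. The parameter-free weight is then efficient at every nonzero $\gamma\in H^s$ if and only if $s\ge d/2$. Dividing the process by $(p_0+\beta^2p_1)^{1/2}$ makes it efficient at every nonzero $\gamma\in L^2$, in every dimension.

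### 5.2. Example 2: Shift and scale

In model (5), $q=1$ and the operators $J_i$ are $w/b$ and $w\,\partial/\partial z_j$. Restrict $\delta$ to a box with sides shorter than one.

Every nonzero $H^1$ function supported in a small ball satisfies Condition C. Indeed, no nontrivial translation preserves its support. Its Fourier transform on $\mathbb R^d$ is entire, so the function and its first derivatives are linearly independent.

Suppose that $p_1(\cdot-\delta_0)/p_0$ is not constant, and let $s\ge1$. The parameter-free weight is efficient at every $\gamma\in H^s$ satisfying Condition C if and only if $s\ge d/2$. Thus the bias in Theorem 3.1(b) is asymptotically harmless for $H^1$ curves and planar images, but can destroy the root-$n$ rate when $d\ge3$. With uniform designs, the weight in Theorem 3.1(a) needs only $H^1$ in every dimension.

### 5.3. Example 3: An unknown convolution

In Section 3.2, suppose that $|\partial^j\kappa_k|\le C\langle k\rangle^{jq}$ for $0\le j\le3$. After absorbing (3), the operator is an isometry satisfying Condition B. Theorem 4.1(a) therefore applies at every $\gamma\in H^q$ satisfying Condition C. For the periodic heat kernel with unknown positive diffusivity, $q=0$, and the result holds for every nonconstant $\gamma\in L^2$.

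## 6. Discussion

The covariance of a Gaussian weight is usually chosen to describe the smoothness of $\gamma$. Exact unbiasedness depends instead on how the weight moves with $\beta$. In flat models any covariance function can be transported, including the Gaussian covariance function used by He and Severini. In other models the holonomy group restricts the choice and may exclude every nontrivial weight.

The exact results concern proper weights that do not depend on the data, apart from the selection allowed in Corollary 2.3. They do not rule out improper weights or the data-dependent weights of Severini (2007). The asymptotic results are proved for continuous observation, known error covariance, and Matérn weights of fixed range. We have not proved them for discrete designs or for an estimated length scale.

## Appendix: Technical Details

**Lemma A.1.** *Suppose that along every smooth curve there is a continuously differentiable random path $\theta_t\sim\pi_t$ with $E\sup_t(|\theta_t|^2+|\dot\theta_t|^2)<\infty$. Then the weight is regular and*
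$$U_t=E\{\langle\dot\theta_t,Y-\theta_t\rangle\mid Y\},$$
*where $Y=\theta_t+\epsilon$.*

*Proof.* The map $\theta\mapsto L(\theta)$ is continuously differentiable into $L^1(P_0)$. Its derivative in direction $h$ is $\langle h,Y-\theta\rangle L(\theta)$, of norm at most $|h|$. Dominated convergence gives differentiability and the formula, and hence $U_t\in L^2(M_t)$.

By Jensen's inequality, $1/\bar L_t\le\exp\{-\langle E\theta_t,Y\rangle+E|\theta_t|^2/2\}$. Therefore $L(\theta)/\bar L_t\in L^2(M_t)$. The Cauchy–Schwarz inequality gives integrability of $U_t$ under $P_\theta$. $\square$

### Proof of Theorem 2.1

Fix a smooth curve and horizontal paths $m_t$ and $m_t+h_t$. Then $|h_t|$ is constant. Put $F_t=\exp(i\langle h_t,Y-m_t\rangle)$ and
$$\varphi(t)=E_{M_t}F_t=e^{-|h_0|^2/2}\int e^{i\langle h_t,\theta-m_t\rangle}\pi_t(d\theta).$$
The possible $h_t$ are dense in $\mathcal V_t$, and $\langle h_t,\mathcal T_t\theta-m_t\rangle=\langle h_0,\theta-m_0\rangle$. Characteristic functionals determine measures, so the weight is parallel if and only if every such $\varphi$ is constant.

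Both $\dot h_t$ and $\dot m_t$ are orthogonal to $\mathcal V_t$. Hence, uniformly for $\theta\in\mathcal M_t$,
$$\langle h_{t+u},\theta-m_{t+u}\rangle-\langle h_t,\theta-m_t\rangle=o(u)(1+|\theta|).$$
It follows that $E_{M_t}(F_{t+u}-F_t)=o(u)$. Also, $F_{t+u}\to F_t$ boundedly in probability. Differentiability of $\bar L_t$ now gives
$$\varphi'(t)=E_{M_t}(F_tU_t). \tag{A1}$$

Suppose that the weight is unbiased, and let $\theta\in\mathcal M_t$. Unbiasedness at $\theta+xh_t$ gives
$$E_\theta\{U_t\,e^{x\langle h_t,Y-\theta\rangle}\}=0$$
for every real $x$, with absolute convergence. The left side is entire in $x$, so it also vanishes at $x=i$. Thus $E_\theta(F_tU_t)=0$. Integration over $\pi_t$ gives $\varphi'=0$.

Conversely, suppose that the weight is parallel. Let $\mathcal F_t$ be generated by the variables $\langle h,Y\rangle$, $h\in\mathcal V_t$. By (A1), density, and uniqueness of Fourier transforms, $E_{M_t}(U_t\mid\mathcal F_t)=0$. For $\theta\in\mathcal M_t$, the ratio $L(\theta)/\bar L_t$ is $\mathcal F_t$-measurable. Hence $E_\theta U_t=0$. $\square$

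### Proof of Theorem 2.2

The group acts by affine isometries. Therefore affine combinations and limits of points with totally bounded orbits again have totally bounded orbits.

Let $\theta$ be in the support of an invariant probability measure. The ball of radius $\eta$ about $\theta$ has some mass $c>0$, as does each of its images. The orbit thus contains at most $1/c$ points at mutual distances greater than $2\eta$. Hence $\theta\in\mathcal M^c$.

Now restrict the group to a nonempty $\mathcal M^c$, and take its closure under pointwise convergence. By Tychonoff's theorem the closure is compact. Its elements are affine isometries. Each maps every compact orbit closure into itself, and hence onto itself. The closure is therefore a compact group.

Averaging an orbit over Haar measure gives a fixed point $m$. Choose an injective positive trace-class operator $\Gamma_0$ on the directions of $\mathcal M^c$. Let $\bar\Gamma$ be the Haar average of $u\Gamma_0u^*$, where $u$ is the linear part of a group element. Then $N(m,\bar\Gamma)$ is invariant and has support $\mathcal M^c$.

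In a norm-smooth model, (2) gives $|\mathcal T_t\theta|+|\partial_t\mathcal T_t\theta|\le C(1+|\theta|)$, so Lemma A.1 applies. $\square$

### Proof of Corollary 2.3

Apply Lemma A.1 to horizontal paths in the $i$th coordinate direction. Their derivative is $(I-\Pi)(\partial_i\mu+\partial_iA\,\gamma)$. The component of $Y-\mu_\beta$ orthogonal to $\mathcal V_\beta$ is standard Gaussian and independent of $\gamma$ and $\mathcal F_\beta$. This gives the formula for $U$.

The vectors $b_i$ are $\mathcal F_\beta$-measurable, so $U\mid\mathcal F_\beta\sim N(0,V)$ under every $P_\theta$, $\theta\in\mathcal M_\beta$. Ratios of integrated likelihoods at a common $\beta$ are also $\mathcal F_\beta$-measurable. Selection of the weight therefore leaves the argument unchanged. $\square$

### Proof of Theorem 2.4

Let $\mathcal T_t$ denote the flow. For $F\in C_c^1(\mathbb R^k)$, put $F_t=F\circ\mathcal T_t^{-1}$, so that $\partial_tF_t+v_t\cdot\nabla F_t=0$. Dominated convergence gives
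$$\frac d{dt}E_{M_t}F_t(T_t)=E_{M_t}\{F_t(T_t)U_t\}+E_{M_t}[\nabla F_t(T_t)\cdot\{\dot T_t-v_t(T_t)\}].$$
The last term is zero. Thus the laws are transported if and only if $E_{M_t}(U_t\mid T_t)=0$ for all $t$. By sufficiency and completeness of $T_t$, this is equivalent to unbiasedness. $\square$

### Proof of Theorem 3.1

(a) Here $w$ depends only on $b$. By (6), the transport translates $N^{1/2}\gamma$ by $\int w(b)\,d\delta$. Since $w$ is strictly increasing, rectangular loops produce all sufficiently small translations. These generate all translations of the torus. Theorem 2.1 gives the result.

(b) Suppose that some unbiased weight is not the point mass at zero. By Theorems 2.1 and 2.2, there is a Gaussian parallel weight with $0<E|\theta|^2<\infty$. For this weight put $\varrho_\beta(z)=N(z)E\gamma(z)^2$, a nonzero integrable function.

Since $\dot N=2\dot b\,Nw/b-\dot\delta\cdot\nabla(Nw)$, a smooth solution of (6) satisfies
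$$\frac d{dt}\int f\,N\gamma^2=\int(\dot\delta\cdot\nabla f)\,wN\gamma^2$$
for every smooth $f$. The integrated form of this identity extends to all $\gamma\in L^2$, because transport is uniformly bounded and strongly continuous. Taking expectations shows that $\varrho_\beta=\varrho_\delta$ does not depend on $b$, and that
$$\frac{\partial}{\partial\delta_j}\int f\varrho_\delta=\int(\partial_jf)\,w_b\,\varrho_\delta\qquad\text{for every }b .$$
Consequently $(w_b-w_{b'})\varrho_\delta$ has zero distributional gradient and is constant in $z$.

With $\omega=p_1(\cdot-\delta)/p_0$,
$$w_b-w_{b'}=\frac{(b^2-b'^2)\,\omega}{(1+b^2\omega)(1+b'^2\omega)} .$$
For $b\ne b'$ this never vanishes, so the constant is nonzero. Dividing the identities for $(b,b')$ and $(b,b'')$, with the three values distinct, shows that $(1+b''^2\omega)/(1+b'^2\omega)$ is constant in $z$. Hence $\omega$ is constant, and integration shows that it equals $\int p_1/\int p_0$. This holds for an open set of $\delta$, so both designs are constant. $\square$

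### Notation for the asymptotic results

Put $G=A^*A+\lambda\Gamma^{-1}$ and $G_K=I+\lambda\Gamma^{-1}$. Then
$$G\asymp G_K,\qquad S=AG^{-1}A^*,\qquad G^{-1}A^*=\lambda^{-1}\Gamma A^*(I-S).$$
Define
$$\hat f=G^{-1}A^*Y,\qquad \bar f=G^{-1}A^*\theta_0,\qquad \xi_K=G_K^{-1}\xi_0,\qquad \rho=Y-A\hat f .$$
Let $\|f\|_K^2=|f|^2+\lambda|f|_r^2$. For $j\le2$, we have $|f|_{jq}\lesssim K^{jq}\|f\|_K$. By (B2),
$$|\partial^jA\,G_K^{-1/2}|_{\rm op}\lesssim K^{jq},\qquad |\partial^jA\,G_K^{-1/2}|_{\rm HS}\lesssim K^{jq+d/2}. \tag{A2}$$

On the $k$th Fourier mode, an increment of $\partial^jA\,\Gamma^{1/2}$ is bounded by $C\langle k\rangle^{jq-r}\min(1,|\beta-\beta'|\langle k\rangle^q)$. Since $r>2q+d/2$, these operators are Hölder continuous in Hilbert–Schmidt norm for $j\le2$. Thus $\Gamma^{1/2}A_\beta^*Y$, and with it $\ell$, has a twice continuously differentiable version, which we use. The same bound supplies the continuity needed in our applications of the next lemma.

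**Lemma A.2.** *Let nonrandom vectors $h$ and trace-class operators $Q$ be indexed by $(\beta,K)\in\mathcal B_0\times[1,n]$. Suppose that they are Hölder continuous, in norm and trace norm respectively, with a fixed exponent and constants polynomial in $n$. Then, uniformly and with probability tending to one,*
$$|\langle h,\epsilon\rangle|\lesssim|h|\sqrt{\log n}+1,\qquad |\langle\epsilon,Q\epsilon\rangle-\operatorname{tr}Q|\lesssim|Q|_{\rm HS}\sqrt{\log n}+|Q|_{\rm op}\log n+1 .$$

*Proof.* The Hanson–Wright inequality bounds the centered quadratic form by $C(|Q|_{\rm HS}\sqrt x+|Q|_{\rm op}x)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013). Apply this and the normal tail bound on a grid of polynomial size, with $x$ a large multiple of $\log n$. The moments of Gaussian polynomials of degree at most two are equivalent. Kolmogorov's continuity bound therefore makes the oscillation between sufficiently close grid points $o_p(1)$. $\square$

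We work on the resulting events. In particular, (A2) gives
$$|\langle\epsilon,\partial^jAf\rangle|\lesssim K^{jq}(K^d+\log n)^{1/2}\|f\|_K,\qquad j\le2, \tag{A3}$$
simultaneously for all $f\in H^r$.

### Proof of Theorem 4.1

Steps 1–3 use only Conditions B and C.

*Step 1: Localization.* Define
$$e(K)=n\min_f\{|\xi_0-f|^2+\lambda|f|_r^2\}=n\sum_k|\xi_{0k}|^2\frac{\langle k\rangle^{2r}}{K^{2r}+\langle k\rangle^{2r}},$$
$$\mathcal E(\beta,K)=n\min_f\{|\theta_0-A_\beta f|^2+\lambda|f|_r^2\}=n\langle\theta_0,(I-S)\theta_0\rangle .$$
The minimizers are $\xi_K$ and $\bar f$.

By (B1), $\Pi_\beta$ is strongly continuous. Therefore
$$|(I-\Pi_\beta)\theta_0|=\Big|\sum_i(\beta-\beta_0)_iD_i\xi_0\Big|+o(|\beta-\beta_0|).$$
Condition C and compactness give $\mathcal E\gtrsim n|\beta-\beta_0|^2$ throughout $\mathcal B_0$. Also $|\theta_0-A_\beta\xi_0|\lesssim|\beta-\beta_0|$. Together with (B1), these bounds yield
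$$\mathcal E(\beta,K)\asymp n|\beta-\beta_0|^2+e(K).$$

Up to a term free of the parameters, $-2\ell$ equals
$$\Lambda=\mathcal E+2\sqrt n\langle(I-S)\theta_0,\epsilon\rangle-\langle\epsilon,S\epsilon\rangle+\log\det(I+\Sigma).$$
The nonzero eigenvalues of $\Sigma$ are comparable to the ordered values $(K/\langle k\rangle)^{2r}$. Thus $\operatorname{tr}S$ and $\log\det(I+\Sigma)-\operatorname{tr}S$ are both of order $K^d$. Moreover, $n|(I-S)\theta_0|^2\le\mathcal E$. Lemma A.2 gives
$$c\Phi-C\log n\le\Lambda\le C(\Phi+\log n),\qquad \Phi=n|\beta-\beta_0|^2+e(K)+K^d. \tag{A4}$$

Put $R_n=\min_K\{e(K)+K^d\}+\log n$ and $\mathcal G=\{\Phi\le MR_n\}$, with $M$ a large constant. By (A4), $\mathcal G$ contains both the global maximizer and the maximizer subject to $\beta=\beta_0$.

If $\xi_0\in H^s$ with $0\le s<r$, dominated convergence gives $e(K)/n=o(K^{-2s})$. Hence
$$R_n=o(n^{d/(2s+d)}). \tag{A5}$$
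Take $s=q$, and note that $e(K)\gtrsim nK^{-2r}$ because $\xi_0\ne0$. Uniformly on $\mathcal G$, we obtain
$$\beta\to\beta_0,\qquad K\to\infty,\qquad K^d\lesssim R_n,\qquad K^{2q}R_n=o(n). \tag{A6}$$
In particular, the maximizers are interior.

*Step 2: The Hessian.* Evaluating the objective defining $\mathcal E$ at $\xi_K$ gives $\|\bar f-\xi_K\|_K^2\lesssim R_n/n$ on $\mathcal G$. With (A3), this implies
$$\|\hat f-\xi_K\|_K^2+|\theta_0-A\hat f|^2+\lambda|\hat f|_r^2\lesssim R_n/n. \tag{A7}$$
Now $\xi_K\to\xi_0$ in $H^q$ and $|\xi_K|_{2q}\lesssim K^q$. By (A6), the same statements hold for $\hat f$.

Let dots denote differentiation along a unit direction $a$ in $\beta$. Differentiating the normal equation gives
$$\partial_a\hat f=G^{-1}(\dot A^*\rho-A^*\dot A\hat f), \tag{A8}$$
and then
$$\tfrac12\partial_a^2\langle Y,SY\rangle=\langle\rho,\ddot A\hat f\rangle-|\dot A\hat f|^2+|G^{-1/2}(\dot A^*\rho-A^*\dot A\hat f)|^2 .$$
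By (A2), (A3) and (A7),
$$|G^{-1/2}\dot A^*\rho|\lesssim K^q(R_n/n)^{1/2}=o(1).$$
Splitting $\hat f=\xi_K+(\hat f-\xi_K)$ and applying Lemma A.2 to $\ddot A\xi_K$ gives
$$|\langle\rho,\ddot A\hat f\rangle|\lesssim K^q(R_n/n)^{1/2}+K^{2q}R_n/n=o(1).$$
The second derivative of the log-determinant is $\operatorname{tr}(G^{-1}\ddot G)-\operatorname{tr}(G^{-1}\dot GG^{-1}\dot G)$. By (A2), it is $O(K^{2q+d})=o(n)$. Thus
$$-n^{-1}\partial_a^2\ell=\langle\dot A\hat f,(I-S)\dot A\hat f\rangle+o(1).$$

For $h\in H^r$, we have $|(I-S)A_\beta h|^2\le\lambda|h|_r^2\to0$. For $g\perp\mathcal V_{\beta_0}$, we have $|Sg|\le|\Pi_\beta g|\to0$. Hence $S\to\Pi_{\beta_0}$ strongly, uniformly on $\mathcal G$. It follows that
$$-n^{-1}\nabla_\beta^2\ell\to\mathcal I\quad\text{uniformly on }\mathcal G. \tag{A9}$$

*Step 3: The score.* Set $\beta=\beta_0$, fix a coordinate, and suppress its index. The score is
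$$n\langle\rho,\partial A\,\hat f\rangle-\operatorname{tr}(\partial A\,G^{-1}A^*).$$
Substitute $\partial A=AJ+D$ and use $A^*D=0$. The score becomes $\sqrt n\langle\epsilon,D\hat f\rangle+W_J$, where
$$W_J=n\langle\rho,\Sigma_J\rho\rangle-\operatorname{tr}\{(I-S)\Sigma_J\}$$
and $\Sigma_J$ is the symmetric part of $\lambda^{-1}AJ\Gamma A^*$. Condition (B3) says that $-C\Sigma\le\Sigma_J\le C\Sigma$. Therefore, on $\mathcal G$,
$$|W_J|\lesssim n\lambda|\hat f|_r^2+\operatorname{tr}S\lesssim R_n. \tag{A10}$$

We next replace $\hat f=\hat f_K$ by $\xi_0$, uniformly in $K$. Let $K_-$ and $K_+$ be the extreme values of $K$ on $\mathcal G$. The function $F(K)=\langle Y,S_KY\rangle$ is increasing, with $KF'(K)=2r\lambda|\hat f_K|_r^2$. Put $\Theta(K)=\int_{K_-}^Kx^{2q}\,dF(x)$. We claim that
$$|\hat f_K-\hat f_{K'}|_q^2\lesssim|\Theta(K)-\Theta(K')|,\qquad E\,\Theta(K_+)\to0. \tag{A11}$$

For $q=0$, the first assertion follows from (B1) and $0\le S_K-S_{K'}\le I$ when $K\ge K'$. The second follows from
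$$E\,\Theta(K_+)\lesssim\{e(K_-)+K_+^d\}/n .$$

For $q=1$, let $h_K=K\partial_K\hat f_K=2rG^{-1}\lambda\Gamma^{-1}\hat f_K$. Then $\|h_K\|_K^2\lesssim KF'(K)$. For each Fourier mode,
$$\int_0^\infty\frac{(\langle k\rangle/x)^2}{1+(\langle k\rangle/x)^{2r}}\,\frac{dx}x$$
is the same finite constant. The Cauchy–Schwarz inequality, applied mode by mode, gives
$$\Big|\int_{K'}^Kh_x\,\frac{dx}x\Big|_1^2\lesssim\int_{K'}^Kx^2\|h_x\|_x^2\,\frac{dx}x,$$
which proves the first assertion. For the second, $E\lambda|\hat f_K|_r^2\lesssim\{e(K)+K^d\}/n$, so
$$E\,\Theta(K_+)\lesssim\int_{K_-}^\infty x\,\frac{e(x)}n\,dx+\frac{K_+^{d+2}}n .$$
The integrand does not depend on $n$, and its integral over $(0,\infty)$ is a constant multiple of $|\xi_0|_1^2$. Both terms therefore tend to zero. This proves (A11).

Condition on $\Pi\epsilon$. Then all the $\hat f_K$ are fixed, and $\langle\epsilon,D\hat f_K\rangle$ is a centered Gaussian process in $K$. By (A11), its increment variances are bounded by those of Brownian motion run at time $C\Theta$. The Sudakov–Fernique comparison of expected suprema gives
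$$E\Big[\sup_{K_-\le K\le K_+}|\langle\epsilon,D(\hat f_K-\hat f_{K_-})\rangle|\ \Big|\ \Pi\epsilon\Big]\lesssim\Theta(K_+)^{1/2}=o_p(1).$$
Also $|\hat f_{K_-}-\xi_0|_q=o_p(1)$. Hence, uniformly for $(\beta_0,K)\in\mathcal G$,
$$\partial_i\ell(\beta_0,K)=\sqrt n\,Z_i+W_{J_i}+o_p(\sqrt n),\qquad Z_i=\langle\epsilon,D_i\xi_0\rangle, \tag{A12}$$
where $Z\sim N(0,\mathcal I)$.

*Step 4: Conclusion.* In case (a), $\langle h_t,A_t\Gamma A_t^*h_t\rangle$ is constant for every difference $h_t$ of horizontal paths. Since $A^*\dot h=0$ and $h\in\mathcal V$, differentiation gives $\langle h,AJ\Gamma A^*h\rangle=0$. By density, $\Sigma_J=0$ and hence $W_J=0$. In case (b), (A5) and (A10) give $W_J=o(\sqrt n)$.

In either case, (A9) and (A12) yield
$$\sqrt n(\hat\beta-\beta_0)=\mathcal I^{-1}Z+o_p(1).$$
They also show that, at either the constrained or the unconstrained value of $K$, local maximization over $\beta$ increases $2\ell(\beta_0,K)$ by $Z^T\mathcal I^{-1}Z+o_p(1)$. The likelihood ratio statistic lies between these two increases.

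Finally, for $M$ large, (A4) gives $\ell(\beta,\hat K)-\ell(\hat\beta,\hat K)\le-cn|\beta-\beta_0|^2$ outside $\mathcal G$, where $n|\beta-\beta_0|^2\ge R_n\to\infty$. Inside $\mathcal G$, (A9) applies. Dominated convergence gives the posterior approximation. $\square$

### Proof of Theorem 4.2

Write $A^*A=N$ and $J_i=v$ for the two multiplication operators, and put $\psi=\max v-v$. Then $\psi\ge0$ and $\int\psi>0$. Using monotonicity of the Hilbert–Schmidt norm on positive operators, and then retaining the diagonal entries in the Fourier basis, we get
$$\operatorname{tr}(G^{-1}N\psi G^{-1}N)\gtrsim|\psi^{1/2}G^{-1}\psi^{1/2}|_{\rm HS}^2\gtrsim|G_K^{-1/2}\psi G_K^{-1/2}|_{\rm HS}^2\gtrsim K^d .$$
Thus there are constants $c_0,C_0>0$, not depending on $\xi_0$, such that
$$\operatorname{tr}(G^{-1}N\psi G^{-1}N)\ge c_0K^d,\qquad \operatorname{tr}S^2\le C_0K^d .$$
Set $\eta=c_0/(2C_0)$. Choose a ball $O$ and a smooth function $0\le\chi\le1$ that equals one on $O$ and is supported where $\psi\le\eta$.

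By (7), $e(K)\asymp nK^{-2s}$. Hence, on $\mathcal G$,
$$K^d\asymp R_n\asymp n^{d/(2s+d)},\qquad \sqrt n=o(R_n),\qquad n\lambda=o(R_n).$$
Equations (A9), (A10) and (A12) give $|\hat\beta-\beta_0|\lesssim R_n/n$. For the reverse bound it is enough to show that $W_v\gtrsim R_n$ at $(\beta_0,\hat K)$.

The likelihood equation for the amplitude says that $W_1=n\lambda|\hat f|_r^2-\operatorname{tr}S$ vanishes at $(\hat\beta,\hat K)$. By (A8) and Step 2, $\|\partial_a\hat f\|_K\lesssim1$. By (A2), $|\partial_a\operatorname{tr}S|\lesssim K^{q+d}$. Therefore $|\nabla_\beta W_1|\lesssim(nR_n)^{1/2}$, and
$$W_1(\beta_0,\hat K)=o(R_n).$$

For a fixed smooth multiplier $g$, write $W_g$ at $\beta_0$ as its mean plus linear and centered quadratic terms in $\epsilon$. Their coefficients have norm and Hilbert–Schmidt norm $O(R_n^{1/2})$, respectively, and the operator norm is bounded. Lemma A.2 gives, uniformly in the relevant $K$,
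$$W_g=n\lambda\langle\bar f,g\bar f\rangle_r-\operatorname{tr}(G^{-1}NgG^{-1}N)+o(R_n). \tag{A13}$$
Taking $g=1$ shows that, at $K=\hat K$,
$$n\lambda|\bar f|_r^2=\operatorname{tr}S^2+o(R_n)\le C_0K^d+o(R_n).$$

Now split $\psi=\psi(1-\chi)+\psi\chi$. Since $\xi_0$ is supported in $O$, the normal equation gives
$$\lambda\langle\bar f,\psi(1-\chi)\bar f\rangle_r=\int N(\xi_0-\bar f)\,\psi(1-\chi)\bar f=-\int N\psi(1-\chi)\bar f^2\le0 .$$
Leibniz's rule gives
$$\langle\bar f,\psi\chi\bar f\rangle_r\le\eta|\bar f|_r^2+C|\bar f|_r|\bar f|_{r-1}.$$
Because $|\bar f|\lesssim1$, interpolation yields $n\lambda|\bar f|_{r-1}^2\lesssim R_n^{1-1/r}(n\lambda)^{1/r}=o(R_n)$.

Substitution in (A13) gives $W_\psi\le-c_0K^d/2+o(R_n)$. Consequently
$$W_v=(\max v)W_1-W_\psi\gtrsim R_n,$$
as required. $\square$
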